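# An Amemiya–Ando Theorem for the Combination Projection Method with Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination projection method (CPM) of He and Dong solves a consistent finite system of convex inequalities $c_i(x)\le 0$ in a real Hilbert space by projecting onto the level set of a convex combination of the violated constraints. Its convergence was established for weights bounded away from zero. We prove that, if the $c_i$ are real analytic and bounded on bounded sets, then the CPM and its half-space relaxation converge weakly for *every* choice of the weights, with no constraint qualification. The limit satisfies each constraint whose weights are not square summable, and this condition is sharp. Analyticity can be replaced by a condition at one feasible point, which also covers Fréchet differentiable strictly convex functions and finite maxima of such functions. In particular, projections onto the level sets of such a system converge weakly in any order, which extends the theorem of Amemiya and Ando for subspaces. Two counterexamples mark the limits of the result. The CPM can diverge for $C^\infty$ convex constraints in $\mathbb R^3$, and it can fail to converge in norm for convex quadratic constraints with equal weights.

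**Keywords:** convex feasibility problem; combination projection method; unrestricted products of projections; weak convergence; Hilbert space

**MSC:** 47J25; 47H09; 90C25; 46C05

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $P_D$ denotes the metric projection onto a nonempty closed convex set $D\subset\mathcal H$. We are given convex functions $c_1,\dots,c_m:\mathcal H\to\mathbb R$ that are bounded on bounded sets. The convex feasibility problem (CFP) asks for a point of

$$C:=\bigcap_{i=1}^m C^i,\qquad C^i:=\{x\in\mathcal H\mid c_i(x)\le0\}. \tag{1}$$

We always assume that $C\neq\emptyset$.

The oldest method for the CFP is

$$x^{k+1}=P_{C^{i_k}}x^k. \tag{2}$$

In the cyclic order it converges weakly [1], although not always in norm [2]. Most convergence theorems in infinite dimensions require that every constraint receive attention at a controlled rate [3].

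The basic result without such a requirement is due to Amemiya and Ando [4]: for closed subspaces, (2) converges weakly for every sequence $\{i_k\}$. Norm convergence may fail for three subspaces [5,6]. The nonlinear version of the problem was studied by Bruck [7] and by Dye and Reich [8], who proved weak convergence for three convex sets and for sets with a common weak internal point. Bauschke [9] proved norm convergence under a regularity assumption on all subfamilies. Borodin and Kopecká [10] analyzed the weak cluster points of (2) and discussed the general question.

These results leave out simple systems. Consider four or more paraboloids $\|B_ix\|^2\le\langle a_i,x\rangle$, where the $B_i$ are bounded operators, $a_i\ne0$ and $\sum_i a_i=0$. They have no common weak internal point and need not be regular.

A related question arises when several constraints are used at once. In $\mathbb R^n$, Aharoni and Censor [11] showed that weighted averages of projections converge to a solution if the weights of each set have a divergent sum; see also [12]. Surrogate constraint methods [13,14] combine the inequalities themselves. He and Dong [15] proposed the *combination projection method* (CPM)

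$$x^{k+1}=P_{H_k}x^k,\qquad H_k=\Big\{x\ \Big|\ \sum_{i\in I_k}\beta_i^{(k)}c_i(x)\le0\Big\},\qquad I_k=\{i\mid c_i(x^k)>0\}, \tag{3}$$

and a relaxed version (CRPM), in which the combined constraint is linearized at $x^k$. They proved weak convergence when $\inf\beta_i^{(k)}>0$, and they raised the question of how to select the weights. Their hypothesis already fails to cover one of the two rules they tested, which takes weights proportional to the violations. Without it, (3) is an unrestricted product of projections drawn from a continuum of sets.

The purpose of this paper is to show that, for analytic constraints, convergence needs no hypothesis on the weights. Under the standing assumptions above, we prove the following.

* If the $c_i$ are real analytic or, more generally, are finite maxima of functions that are *faithful* at one point of $C$ (Definition 1), then the CPM and the CRPM converge weakly for all weights. The limit lies in $C^i$ if $\sum_k(\beta_i^{(k)})^2=\infty$ (Theorem 1).
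* For the CRPM, for (2) and for the method of [11], the maximum can be replaced by any convex function of finitely many variables that is nondecreasing in its nonaffine arguments (Theorem 2 and Corollary 1).
* The condition on the squared weights is sharp (Example 1). For the CPM, "analytic" cannot be replaced by "$C^\infty$", even in $\mathbb R^3$ (Example 2). Nor can "weakly" be replaced by "in norm", even for quadratic constraints and equal weights (Example 3).

The main tool is a convergence principle, Lemma 3, which takes the place of the usual Opial-type lemma. Its induction on the number of sets is modeled on [4], and the comparison of the norms of weak cluster points appears in [10]. The new idea is to apply these arguments to auxiliary sets built from the points where a constraint touches its tangent. These sets are two-sided outside finitely many directions, and this produces a weakly continuous Lyapunov function. In Theorem 1 the principle is applied backward in time.

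## 2. Preliminaries

If $y=P_Dx$, then $\langle x-y,p-y\rangle\le0$ for all $p\in D$. In particular, if $0\in D$, then $\|y\|\le\|x\|$ and

$$0\le\langle x-y,y\rangle\le\langle x-y,x\rangle,\qquad \|x-y\|^2\le\langle x-y,x\rangle. \tag{4}$$

A convex function that is bounded on bounded sets is Lipschitz on bounded sets, subdifferentiable and weakly lower semicontinuous (see [3]).

**Definition 1.** Let $f:\mathcal H\to\mathbb R$ be convex, bounded on bounded sets and Fréchet differentiable at $z$. Put
$$q_f(x):=f(z+x)-f(z)-\langle\nabla f(z),x\rangle\ \ge0 .$$
We call $f$ *faithful at $z$* if, whenever $q_f(x)=0$, there is $t>0$ with $q_f(-tx)=0$.

This is a local, differentiable version of Rockafellar's faithful convexity [16]. Recall that $z\in D$ is a *weak internal point* of a convex set $D$ if, for every $x\in D$, there is $t>0$ with $z-t(x-z)\in D$.

**Lemma 1.** *Let $f$ be convex and bounded on bounded sets. Then $f$ is faithful at $z$ in each of the following cases, and it remains so after adding a continuous affine function:*

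(i) *$f$ is real analytic, for instance a continuous polynomial;*

(ii) *$f(x)=\varphi(Ax)$, where $A$ is a bounded linear map into a Banach space and $\varphi$ is strictly convex and Fréchet differentiable;*

(iii) *$f(x)=\|Ax+b\|$, where $A$ is a bounded linear map into a Hilbert space and $Az+b\neq0$;*

(iv) *$f(x)=\|x-P_Dx\|^2$, where $z$ is a weak internal point of the closed convex set $D$.*

**Proof.** In each case $f$ is Fréchet differentiable at $z$. Let $q_f(x)=0$. In (i), the analytic function $t\mapsto q_f(tx)$ vanishes on $[0,1]$, hence on $\mathbb R$. In (ii), $Ax=0$. In (iii), $Ax$ is a multiple of $Az+b$. In (iv), $z+x\in D$. In every case $q_f(-tx)=0$ for small $t>0$. Adding an affine function does not change $q_f$. □

For a convex set $K\ni0$, the set
$$N(K):=\{v\mid \pm tv\in K\text{ for some }t>0\}$$
is a linear subspace of the linear span of $K$. We call $\dim(\operatorname{span}K/N(K))$ the *defect* of $K$. If $f$ is faithful, then $\{q_f=0\}$ has defect zero. A convex set that contains a subspace of finite codimension has finite defect.

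**Lemma 2.** *A finite intersection of sets of finite defect has finite defect. If $K$ has finite defect, then $E(K):=\operatorname{span}K\cap N(K)^\perp$ is finite-dimensional.*

**Proof.** If $K=\bigcap_jK_j$, then $N(K)=\bigcap_jN(K_j)$. Hence $\operatorname{span}K/N(K)$ embeds in the product of the spaces $\operatorname{span}K_j/N(K_j)$. The quotient map is injective on $E(K)$. □

For a finite family $\mathcal K$ of sets and $u\in\mathcal H$, let $K(u)$ be the intersection of the members of $\mathcal K$ that contain $u$. If there are none, put $K(u)=\mathcal H$.

**Lemma 3.** *Let $\mathcal K$ be a finite family of closed convex sets that contain $0$ and have finite defect, and let $\sigma\in\{1,-1\}$. Let $\{x^k\}$ be bounded with $\|x^{k+1}-x^k\|\to0$, and let $\ell_k\ge0$ be summable. Suppose that every $u\in\mathcal H$ has a weak neighborhood $U(u)$ with the following property: for each $v\in K(u)$ there is $\Gamma\ge0$ such that*

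$$\sigma\langle x^k-x^{k+1},v\rangle\le\Gamma\ell_k\qquad\text{whenever }x^k\in U(u). \tag{5}$$

*Then $\{x^k\}$ converges weakly.*

**Proof.** Let $E$ be the sum of the finitely many spaces $E(K(u))$. By Lemma 2, it is finite-dimensional. Let $B$ be the weak closure of $\{x^k\}$. Choose an orthonormal basis $\{e_n\}_{n\ge1}$ of the closed span of $B\cup E$, and put $|x|=\sum_n2^{-n}|\langle x,e_n\rangle|$. The metric $d(x,y)=|x-y|\le\|x-y\|$ induces the weak topology on $B$. In this proof, topological notions refer to the compact metric space $(B,d)$.

Define the continuous functions
$$\Phi(x)=\|P_Ex\|^2,\qquad \Theta(x,y)=|P_{E^\perp}(x-y)|+\max\{\Phi(x)-\Phi(y),0\}.$$
The function $\Theta$ satisfies the triangle inequality. Moreover, $\Theta(a,b)=0$ if and only if $b-a\in E$ and $\Phi(b)\ge\Phi(a)$. Note that

$$\Phi(b)-\Phi(a)=\|b\|^2-\|a\|^2\qquad\text{if }b-a\in E. \tag{6}$$

A *run* is a finite string $x^k,x^{k+\sigma},\dots,x^{k+n\sigma}$, and its *level* is its smallest index. For a run $r$, let $\Theta(r)$ be the value of $\Theta$ at its first and last terms. The values of $d$ and $\Theta$ at consecutive terms tend to zero as the level grows.

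Consider runs contained in $U(w)$ whose levels tend to infinity and whose first and last terms converge to $a$ and $b$. Summing (5) gives

$$\langle b-a,v\rangle\ge0\qquad\text{for all }v\in K(w). \tag{7}$$

Call a compact set $A\subset B$ *good* if $\Theta(r)\to0$, uniformly over the runs $r$ contained in $A$, as the level tends to infinity.

*Step 1. If every point of a compact set $A\subset B$ has a good neighborhood, then $A$ is good.*

Cover $A$ by the interiors of finitely many good sets. Take any $\eta>0$ so small that each subset of $A$ of diameter at most $3\eta$ lies in one of them. Cut each run in $A$ into pieces as follows. A piece ends at the first term whose distance from the start of the piece is at least $\eta$, and the next piece starts at that term. Such pieces are called *full*; only the last piece may fail to be full. At high levels, each piece has diameter at most $3\eta$. Hence $\Theta$ tends to zero uniformly on the pieces and on their subruns.

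We claim that, for some $\gamma>0$, the function $\Phi$ increases by at least $\gamma$ across every full piece of sufficiently high level. Otherwise there are full pieces, with levels tending to infinity, whose ends converge to points $a,b$ with $d(a,b)\ge\eta$ and $\Phi(b)\le\Phi(a)$.

Choose $\rho\in(0,\eta)$ such that the closed $\rho$-ball about $a$ lies in $U(a)$. Stop each piece just before it first leaves this ball. Along a subsequence, the stopping points converge to a point $a'$ with $d(a,a')=\rho$. Since $a\in K(a)$, (7) gives $\langle a'-a,a\rangle\ge0$, so
$$\|a'\|^2\ge\|a\|^2+\|a'-a\|^2>\|a\|^2 .$$
Also $\Theta(a,a')=\Theta(a',b)=0$. By (6), $\Phi(a)<\Phi(a')\le\Phi(b)$, a contradiction.

Thus a run in $A$ of high level has at most $1+\gamma^{-1}\max_B\Phi$ pieces. By the triangle inequality, $A$ is good.

*Step 2. Every $w\in B$ has a good neighborhood.*

We use induction on the number of members of $\mathcal K$ that contain $w$. These sets are weakly closed. So there is a closed ball $W\subset U(w)$ about $w$ that misses every member not containing $w$. Put
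$$Z=W\cap K(w),\qquad A_\eta=\{x\in W\mid d(x,Z)\ge\eta\}\quad(\eta>0).$$
Each point of $A_\eta$ lies in fewer members of $\mathcal K$ than $w$ does. Hence $A_\eta$ is good by the induction hypothesis and Step 1. In the base case it is empty.

Suppose that there are runs $r_n$ in $W$, with levels tending to infinity, such that $\Theta(r_n)\ge\theta>0$. Fix $\eta>0$. For large $n$, the run $r_n$ is not contained in $A_\eta$. Let $r_n'$ be its subrun from the first to the last term outside $A_\eta$. Since $A_\eta$ is good, $\Theta(r_n)\le\Theta(r_n')+o(1)$.

Along a subsequence, the ends of $r_n'$ converge to points $a_\eta,b_\eta$. These lie within $\eta$ of $Z$, satisfy (7), and have $\Theta(a_\eta,b_\eta)\ge\theta$. Letting $\eta\to0$ along a subsequence, we obtain $a,b\in K(w)$ that satisfy (7) and $\Theta(a,b)\ge\theta$.

By (7), $b-a\perp N(K(w))$, so $b-a\in E$. Taking $v=a$ in (7) gives $\|b\|\ge\|a\|$. By (6), $\Theta(a,b)=0$, a contradiction. Thus $W$ is good.

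*Step 3.* By Step 2, the argument of Step 1 applies to $A=B$. For every small $\eta$, each run of high level therefore splits into a bounded number of pieces of diameter at most $3\eta$. This is impossible if the sequence has two distinct cluster points. □

The next result is used only in Example 3.

**Lemma 4** ([6, Lemma 2.3 of the arXiv version])**.** *Let $u,v$ be orthonormal vectors in an infinite-dimensional Hilbert space, and let $\varepsilon>0$. Then there are three closed subspaces and a finite product $T$ of the projections onto them such that $\|Tu-v\|<\varepsilon$.*

## 3. The CPM with Arbitrary Weights

Let $x\notin C$ and $I(x)=\{i\mid c_i(x)>0\}$. Take weights $\beta_i\ge0$ that vanish outside $I(x)$ and sum to one, and write $c_\beta=\sum_i\beta_ic_i$. A *cut at $x$* with weights $\beta$ is either of the sets
$$\{p\mid c_\beta(p)\le0\},\qquad\qquad \{p\mid c_\beta(x)+\langle\xi,p-x\rangle\le0\}\quad\text{with }\xi\in\partial c_\beta(x).$$
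We call the first *exact* and the second *relaxed*. An exact cut with only one nonzero weight is one of the sets $C^i$, and we call it *simple*. Every cut contains $C$.

---
**Algorithm 1** (Combination projections with arbitrary weights)

**Step 1:** Take $x^0\in\mathcal H$ and $\delta\in(0,1]$. Put $k=0$.

**Step 2:** If $x^k\notin C$, choose finitely many cuts $S_{k,l}$ at $x^k$, with any weights $\beta^{(k,l)}$, and numbers $\omega_{k,l}\ge0$ with $\sum_l\omega_{k,l}\le2-\delta$. If $x^k\in C$, choose no cut.

**Step 3:** Put
$$x^{k+1}=x^k-\sum_l\omega_{k,l}\,(x^k-P_{S_{k,l}}x^k).$$
Increase $k$ by one and go to Step 2.

---

**Remark 1.** One exact cut with $\omega_{k,1}=1$ gives the CPM, and one relaxed cut gives the CRPM. Simple cuts give (2) and the method of [11].

**Remark 2.** It is essential that only violated constraints receive weight. Otherwise, for the constraints $\pm x_1\le0$, $\pm x_2\le0$ in $\mathbb R^2$, every half-plane bounded by a line through $0$ would be available. Projections that turn the iterate by angles $1/k$ would then make it circle forever.

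**Theorem 1.** *Assume that there is $z\in C$ such that every $c_i$ with $c_i(z)=0$ is the maximum of finitely many functions that are faithful at $z$. Then every sequence generated by Algorithm 1 converges weakly. Its limit belongs to $C^i$ if $c_i(x^k)\le0$ for infinitely many $k$, or if*

$$\sum_k\sum_l\omega_{k,l}\big(\beta_i^{(k,l)}\big)^2=\infty. \tag{8}$$

**Proof.** Translate so that $z=0$. Put
$$\nu_{k,l}=x^k-P_{S_{k,l}}x^k,\qquad \ell_k=\sum_l\omega_{k,l}\langle\nu_{k,l},x^k\rangle .$$
By the Cauchy–Schwarz inequality and (4),

$$\|x^{k+1}-x^k\|^2\le(2-\delta)\sum_l\omega_{k,l}\|\nu_{k,l}\|^2\le(2-\delta)\ell_k. \tag{9}$$

Hence $\|x^{k+1}\|^2\le\|x^k\|^2-\delta\ell_k$. So $\sum_k\ell_k<\infty$, the steps tend to zero, and the sequence stays in the ball $B_R=\{\|x\|\le R\}$ with $R=\|x^0\|$. We verify (5) with $\sigma=-1$.

Let $f$ range over the faithful functions in the hypothesis, and put $a_f=\nabla f(0)$. Then
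$$f(x)=f(0)+\langle a_f,x\rangle+q_f(x),\qquad f(0)\le0,\qquad q_f(x)=o(\|x\|)\ \text{ as }x\to0 .$$
Define
$$g_f(x)=\max\{q_f(x),-\langle a_f,x\rangle\},\qquad K_f=\{g_f=0\}=\{q_f=0\}\cap\{\langle a_f,\cdot\rangle\ge0\}.$$
By Lemma 2, each $K_f$ has finite defect. Let $\mathcal K$ be the family of these sets.

Fix $u\in\mathcal H$. Choose $\varepsilon>0$ such that $g_f(u)>\varepsilon$ whenever $u\notin K_f$. Let $U(u)$ be the weakly open set on which $g_f>\varepsilon$ for all these $f$. Choose $\eta>0$ so that each function $c_i-\langle a_f,\cdot\rangle$ varies by at most $\varepsilon/3$ between points of $B_R$ at distance at most $\eta$.

Now fix $v\in K(u)$. By faithfulness, there is $t>0$ such that
$$q_f(-tv)=0\ \text{ whenever }u\in K_f,\qquad t|\langle a_f,v\rangle|\le\varepsilon/3\ \text{ for all }f.$$
Put $p(y)=s(y-tv)$. Take $s\in(0,\frac12]$ so small that, for all $y\in B_R$,
$$q_f(p(y))\le s\varepsilon/3\ \text{ for all }f,\qquad c_i(p(y))\le s\,c_i(y)\ \text{ whenever }c_i(0)<0 .$$
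The first requirement can be met by Fréchet differentiability. In the second, the two sides tend uniformly to $c_i(0)$ and $0$ as $s\to0$.

We claim that, if $x\in U(u)\cap B_R$, $y\in B_R$ and $\|x-y\|\le\eta$, then

$$c_i(p(y))\le s\,c_i(y)\qquad\text{for all }i\in I(x). \tag{10}$$

Only the case $c_i(0)=0$ remains. Let $f$ be one of the functions whose maximum is $c_i$.

Suppose first that $u\in K_f$, so that $v\in K_f$. Write $p(y)=sy+(1-s)w$, where $w=-\frac{s}{1-s}tv$. Then $q_f(w)=0$ and $\langle a_f,w\rangle\le0$, so $f(w)\le0$. By convexity, $f(p(y))\le sf(y)\le s\,c_i(y)$.

Suppose next that $u\notin K_f$. Since $c_i(x)\ge\max\{f(x),0\}$ and $f(0)\le0$,
$$c_i(x)-f(0)-\langle a_f,x\rangle\ge g_f(x)>\varepsilon .$$
Therefore $c_i(y)\ge f(0)+\langle a_f,y\rangle+2\varepsilon/3$. Using $f(0)\le sf(0)$, we get
$$f(p(y))\le f(0)+s\langle a_f,y\rangle+2s\varepsilon/3\le s\,c_i(y).$$
This proves (10).

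Let $S$ be a cut at $x\in U(u)\cap B_R$ with weights $\beta$. Put $y=P_Sx\in B_R$ and $\nu=x-y$. There are three cases.

(a) If $\|\nu\|>\eta$, then (4) gives $|\langle\nu,v\rangle|\le\eta^{-1}\|v\|\langle\nu,x\rangle$.

(b) If $S$ is exact and $\|\nu\|\le\eta$, then (10) gives $c_\beta(p(y))\le s\,c_\beta(y)\le0$. Thus $p(y)\in S$ and $\langle\nu,p(y)-y\rangle\le0$. By (4), $-st\langle\nu,v\rangle\le\langle\nu,x\rangle$.

(c) If $S$ is relaxed, then $\nu$ is a positive multiple of $\xi$. Applying (10) with $x$ in place of $y$, we get $\langle\xi,p(x)-x\rangle\le c_\beta(p(x))-c_\beta(x)\le0$. Again $-st\langle\nu,v\rangle\le\langle\nu,x\rangle$.

In all cases, $-\langle\nu,v\rangle\le\Gamma\langle\nu,x\rangle$ with $\Gamma=\max\{\|v\|/\eta,\,1/(st)\}$. Summing over the cuts with coefficients $\omega_{k,l}$ gives (5). By Lemma 3, $x^k$ converges weakly to some $\bar x$.

Finally, suppose that $c_i(\bar x)>0$. By weak lower semicontinuity, there is $\gamma>0$ with $c_i(x^k)\ge\gamma$ for all large $k$. Let $L$ be a common Lipschitz constant of the constraints on $B_{R+1}$. For either kind of cut and all large $k$,
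$$L\|\nu_{k,l}\|\ge c_{\beta^{(k,l)}}(x^k)\ge\gamma\,\beta_i^{(k,l)} .$$
By (9), the series in (8) converges. This proves the last assertion. □

If the only exact cuts are the simple ones, a larger class of constraints is allowed.

**Theorem 2.** *Assume that there is $z\in C$ such that every $c_i$ with $c_i(z)=0$ has the form*
$$c_i=h_i(f_{i,1},\dots,f_{i,r_i}).$$
*Here each $f_{i,j}$ is faithful at $z$, and $h_i:\mathbb R^{r_i}\to\mathbb R$ is convex and is nondecreasing in the $j$-th variable whenever $f_{i,j}$ is not affine. If Algorithm 1 uses only relaxed and simple cuts, then the conclusions of Theorem 1 hold.*

**Proof.** Keep the notation above, with $z=0$. It suffices to verify (5), this time with $\sigma=1$.

Let $\hat f=f(0)+\langle a_f,\cdot\rangle$ and $\hat c_i=h_i(\hat f_{i,1},\dots,\hat f_{i,r_i})$. The function $\hat c_i$ is convex and continuous, satisfies $\hat c_i\le c_i$, and vanishes on a subspace of finite codimension. Let $\mathcal K$ consist of the sets $\{q_f=0\}$ and $\{\hat c_i\le0\}$. All of them have finite defect.

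Fix $u$. Choose $\varepsilon>0$ and a weak neighborhood $U(u)$ on which each $q_f$ and each $\hat c_i$ that is positive at $u$ exceeds $\varepsilon$. Choose $\eta>0$ so that all $q_f$ and $c_i$ vary by at most $\varepsilon/2$ between points of $B_R$ at distance at most $\eta$.

For $v\in K(u)$, put $p(y)=s(y+v)$. Take $s\in(0,\frac12]$ so small that, for all $y\in B_R$ and all $f$ and $i$,
$$q_f(p(y))\le s\varepsilon/2,\qquad c_i(p(y))\le\varepsilon,$$
and also $c_i(p(y))\le s\,c_i(y)$ whenever $c_i(0)<0$. Note that $p(y)=sy+(1-s)w$ with $w=\frac s{1-s}v\in K(u)$.

Let $x\in U(u)\cap B_R$, $y\in B_R$ and $\|x-y\|\le\eta$. Then $q_f(p(y))\le sq_f(y)$ for every $f$. Indeed, if $q_f(u)=0$, this follows from convexity and $q_f(w)=0$. Otherwise it follows from $q_f(y)\ge\varepsilon/2$. Thus
$$f(p(y))\le sf(y)+(1-s)\hat f(w),$$
with equality when $f$ is affine. The monotonicity and convexity of $h_i$ give
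$$c_i(p(y))\le s\,c_i(y)+(1-s)\hat c_i(w).$$

If $\hat c_i(u)\le0$, then $\hat c_i(w)\le0$, so $c_i(p(y))\le s\,c_i(y)$. If $\hat c_i(u)>0$, then $c_i(x)>\varepsilon\ge c_i(p(x))$, and $\|x-P_{C^i}x\|>\eta$ by the choice of $\eta$.

Consequently, every simple cut at $x$ is handled as in case (a) or (b). Moreover, $c_i(p(x))\le c_i(x)$ for all $i\in I(x)$, so every relaxed cut is handled as in case (c). We obtain $\langle\nu,v\rangle\le\max\{\|v\|/\eta,1/s\}\langle\nu,x\rangle$, which gives (5). □

**Corollary 1.** *Let the constraints satisfy the hypothesis of Theorem 2. For example, each $C^i$ may be defined by finitely many real analytic convex inequalities whose functions are bounded on bounded sets, with $C\ne\emptyset$. Let $\omega_{k,i}\ge0$ and $\sum_i\omega_{k,i}\le2-\delta$ for some $\delta>0$. Then*
$$x^{k+1}=x^k+\sum_{i=1}^m\omega_{k,i}\,(P_{C^i}x^k-x^k)$$
*converges weakly, and its limit lies in every $C^i$ with $\sum_k\omega_{k,i}=\infty$. In particular, (2) converges weakly for every sequence $\{i_k\}$, and its limit lies in $C$ if every index occurs infinitely often.*

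**Proof.** The terms with $x^k\in C^i$ vanish, and the remaining terms use simple cuts. Apply Theorem 2. □

**Remark 3.** By Lemma 1(iv), Corollary 1 contains the projection theorem of Amemiya and Ando and its extension to sets with a common weak internal point. In $\mathbb R^n$, the coordinate functions can serve as the $f_{i,j}$. So Theorem 2 applies to all convex constraints there, and we recover the convergence theorem of [11].

## 4. Examples

**Example 1.** *Condition (8) is sharp for three half-planes.*

Take $c_1=x_1$, $c_2=x_2$ and $c_3=-x_2$ in $\mathbb R^2$. Let $b_k\in(0,\frac12)$ satisfy $\sum_kb_k^2<\infty$, and define $\phi_k\in(0,\pi/4)$ by $\tan\phi_k=b_k/(1-b_k)$. Start from a nonzero point with polar angle $\phi_{-1}\in(0,\pi/4)$.

Give weight $b_k$ to $c_1$ and weight $1-b_k$ to the other violated constraint. The next iterate makes the angle $\phi_k$ with the positive $x_1$-axis, on the opposite side, and
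$$\|x^{k+1}\|=\|x^k\|\cos(\phi_{k-1}+\phi_k).$$
The product of these cosines is positive. So the limit is $(\rho,0)$ with $\rho>0$, which violates $c_1$.

**Example 2.** *There are eight Lipschitz convex $C^\infty$ functions on $\mathbb R^3$ with $C=\{0\}$, and a CPM sequence whose cluster points form a circle disjoint from $C$. Every violated constraint receives a positive weight at every step. Each constraint either is satisfied infinitely often or receives weight at least $\frac12$ infinitely often.*

Let $\varphi\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\varphi'=1$ on $[1,\infty)$. Then $\tau-1\le\varphi(\tau)\le\max\{\tau,0\}$. Put $\gamma_n=2^{-n^2}$, $\kappa_n=2^{-n}\gamma_n$ and
$$g(r,t)=\sum_{n\ge1}\gamma_n4^{-n}\big[\varphi(4^nt-2^nr)+\varphi(-4^nt-2^nr)\big].$$
This series and all its derivatives converge locally uniformly. The function $g$ is nonnegative, convex, Lipschitz and even in $t$. Its zero set is $\{t=0,\ r\ge0\}$. We also have

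$$g(r,t)-\gamma_nt\ge-\kappa_n(r+2^{-n})\qquad\text{for all }r,t, \tag{11}$$

$$g(r,t)-\gamma_nt\le-\kappa_n(1-4^{-n})\,r\qquad\text{if }r\ge0,\ t=2^{-n}r. \tag{12}$$

For (11), keep only the first part of the $n$-th term. In (12), the first $n$ terms vanish, and the others contribute at most $t\sum_{j>n}\gamma_j\le4^{-n}\gamma_nt$.

Write points as $(p,t)\in\mathbb R^2\times\mathbb R$. Let $b_1,b_2,b_3$ be unit vectors in $\mathbb R^2$ at mutual angles of $120^\circ$, and let $b_j'$ be $b_j$ turned clockwise by $20^\circ$. The constraint functions are
$$g(\langle b_j,p\rangle,t),\qquad \langle b_j',p\rangle\qquad(j=1,2,3),\qquad t,\qquad -t .$$
Their feasible set is $\{0\}$.

We describe one step from $x=(p,t)$, where $p\ne0$ and $t\neq0$. By symmetry, assume $t<0$. Given an angle $\alpha\in(0,0.1]$ in radians, let $\bar p$ be $p$ turned counterclockwise by $\alpha$ and multiplied by $\cos\alpha$.

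Choose $j$ so that the angle from $b_j$ to $p$ lies in $[-60^\circ,60^\circ)$, and write $r=\langle b_j,\cdot\rangle$ and $r'=\langle b_j',\cdot\rangle$. Both functionals are positive at $p$ and at $\bar p$. Put $\mu=r(\bar p)/r'(\bar p)$. The set
$$\Sigma=\{r\ge0,\ r\ge\mu r'\}\subset\mathbb R^2$$
is the sector that extends counterclockwise from the ray through $\bar p$ to the line $r=0$. Hence $P_\Sigma p=\bar p$.

The function
$$G_n=g(r,t)-\gamma_nt+\mu\kappa_nr'$$
is a positive combination of three constraints that are violated at $x$. By (11) and the form of the zero set of $g$, every limit of points of $\{G_n\le0\}$ as $n\to\infty$ lies in $\Sigma\times\{0\}$. Conversely, if $p'$ is interior to $\Sigma$, then (12) gives $G_n(p',2^{-n}r(p'))<0$ for large $n$. It follows that the projections of $x$ onto $\{G_n\le0\}$ converge to $(\bar p,0)$.

For large $n$, the projection has $r'>0$, and then $G_n\le0$ forces its last coordinate to be positive. Fix such an $n$. Since $G_n$ takes a negative value, the projection depends continuously on the weights. So we may give small positive weights to all other violated constraints. After normalization, the weight of $g(r,t)$ is at least $\frac12$ if $n$ is large. The new iterate is as close to $(\bar p,0)$ as we wish, and its last coordinate has changed sign.

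Repeat this step with $\alpha_k=1/(k+10)$. In complex notation, we can arrange that $t^k\to0$ and
$$p^{k+1}=p^k\,e^{\mathrm i\alpha_k}(\cos\alpha_k)(1+\zeta_k),\qquad|\zeta_k|\le2^{-k-2}.$$
Then $|p^k|$ tends to a positive limit, while the argument of $p^k$ tends to infinity by increments that tend to zero. The cluster points therefore form a circle. Each linear constraint is satisfied infinitely often, and each $j$ is chosen infinitely often.

By Theorem 2, the CRPM converges on the same problem for all weights.

**Example 3.** *There are eleven continuous convex polynomials of degree at most two on a separable Hilbert space, with $0\in C$, and a CPM sequence that does not converge in norm. At every step exactly two constraints are violated, and both receive weight $\frac12$.*

The construction attaches a clock to a divergent product of projections of the kind built in [5,6]. The clock forces the CPM to carry out that product.

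Let $\mathcal U$ be the orthogonal sum of the closed span of an orthonormal sequence $\{e_n\}_{n\ge1}$ and copies $F_1,F_2,\dots$ of $\ell_2$. Put $E_n=\operatorname{span}\{e_n,e_{n+1}\}\oplus F_n$. Apply Lemma 4 in $E_n$ to get subspaces $L_n^1,L_n^2,L_n^3$, and append the projection onto $L_n^4=\mathbb Re_{n+1}$. This gives a product of projections that maps $e_n$ to $\rho_ne_{n+1}$, with $1-2^{-n}\le\rho_n\le1$.

Starting from $u^0=e_1$, perform these products in succession. Give the projection onto $L_n^i$ the label $i$ if $n$ is odd, and $4+i$ if $n$ is even. After each projection, insert two idle steps with labels $9$ and $10$. We obtain points $u^k$ and labels $j_k$, where $j_k$ belongs to the step from $u^k$ to $u^{k+1}$. Any three consecutive labels are distinct.

Let the $n$-th product occupy the steps $T_{n-1}\le k<T_n$. Since $u^{T_n}=\rho_1\cdots\rho_ne_{n+1}$, the sequence $\{u^k\}$ does not converge in norm.

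For $i=1,\dots,4$, define
$$Q_i(u)=\sum_{n\text{ odd}}4^{-T_{n+1}}\|P_{E_n\ominus L_n^i}u\|^2 .$$
Define $Q_{4+i}$ by the same sum over even $n$, and put $Q_9=Q_{10}=0$. Since $E_n\perp E_{n'}$ for $|n-n'|\ge2$, we have, for $T_{n-1}\le k<T_n$ and all $j$,

$$u^{k+1}=P_{\{Q_{j_k}=0\}}u^k,\qquad Q_j(u^k)\le4^{-T_n}<4^{-k}. \tag{13}$$

For the clock, let $\{\epsilon_k\}_{k\ge0}$ be the standard basis of $\ell_2$, and put
$$w_k=\epsilon_k+\epsilon_{k+1},\qquad y^k=2^{-k}w_k,\qquad v_k=2w_k-w_{k+1},\qquad R_j(y)=\sum_{l:\,j_l=j}\langle y,v_l\rangle^2 .$$
Each $R_j$ is a continuous quadratic form. The number $\langle w_k,v_l\rangle$ equals $-1$, $3$, $2$ for $l=k-2$, $k$, $k+1$, respectively, and is zero otherwise. Therefore

$$R_{j_k}(y^k)=9\cdot4^{-k},\qquad R_j(y^k)\le5\cdot4^{-k}\ \ (j\ne j_k),\qquad R_{j_k}(y^{k+1})=0 . \tag{14}$$

As $y^k-y^{k+1}$ is a multiple of $v_k$, it follows that $y^{k+1}=P_{\{R_{j_k}=0\}}y^k$.

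Let $a=\sum_{l\ge0}2^{2-l}\epsilon_l$, so that $\langle a,y^k\rangle=6\cdot4^{-k}$. On $\mathcal H=\mathcal U\oplus\ell_2$, define
$$c_j(u,y)=Q_j(u)+R_j(y)-\langle a,y\rangle\quad(1\le j\le10),\qquad c_{11}(u,y)=\langle a,y\rangle .$$
By (13) and (14), the constraints violated at $x^k=(u^k,y^k)$ are exactly $c_{j_k}$ and $c_{11}$. With equal weights,
$$H_k=\{Q_{j_k}=0\}\times\{R_{j_k}=0\},$$
so $x^{k+1}=P_{H_k}x^k$. Thus $\{x^k\}$ is a CPM sequence that does not converge in norm.

## 5. Conclusions

For a consistent finite system of analytic convex inequalities whose functions are bounded on bounded sets, the CPM and the CRPM converge weakly however the violated constraints are weighted. The limit satisfies every constraint whose squared weights have a divergent sum. The same argument extends the theorems of Amemiya–Ando and Aharoni–Censor to these constraints in Hilbert space. For the CPM, smoothness alone does not give convergence, and quadratic constraints with equal weights do not give norm convergence. The proofs use compactness and provide no rate. They make no claim about unrestricted projections onto arbitrary convex sets in infinite dimensions.

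## References

1. Bregman, L.M. The method of successive projection for finding a common point of convex sets. *Sov. Math. Dokl.* **1965**, *6*, 688–692.
2. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
3. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
4. Amemiya, I.; Ando, T. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* **1965**, *26*, 239–244.
5. Kopecká, E.; Müller, V. A product of three projections. *Studia Math.* **2014**, *223*, 175–186.
6. Kopecká, E.; Paszkiewicz, A. Strange products of projections. *Israel J. Math.* **2017**, *219*, 271–286; arXiv:1508.05029.
7. Bruck, R.E. Random products of contractions in metric and Banach spaces. *J. Math. Anal. Appl.* **1982**, *88*, 319–332.
8. Dye, J.M.; Reich, S. Unrestricted iterations of nonexpansive mappings in Hilbert space. *Nonlinear Anal.* **1992**, *18*, 199–207.
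9. Bauschke, H.H. A norm convergence result on random products of relaxed projections in Hilbert space. *Trans. Am. Math. Soc.* **1995**, *347*, 1365–1373.
10. Borodin, P.A.; Kopecká, E. Weak limits of consecutive projections and of greedy steps. *Proc. Steklov Inst. Math.* **2022**, *319*, 56–63.
11. Aharoni, R.; Censor, Y. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. *Linear Algebra Appl.* **1989**, *120*, 165–175.
12. Flåm, S.D.; Zowe, J. Relaxed outer projections, weighted averages and convex feasibility. *BIT* **1990**, *30*, 289–300.
13. Yang, K.; Murty, K.G. New iterative methods for linear inequalities. *J. Optim. Theory Appl.* **1992**, *72*, 163–185.
14. Kiwiel, K.C. Block-iterative surrogate projection methods for convex feasibility problems. *Linear Algebra Appl.* **1995**, *215*, 225–259.
15. He, S.; Dong, Q.-L. The combination projection method for solving convex feasibility problems. *Mathematics* **2018**, *6*, 249.
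16. Rockafellar, R.T. Some convex programs whose duals are linearly constrained. In *Nonlinear Programming*; Academic Press: New York, NY, USA, 1970; pp. 293–322.
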